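\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\let\epsilon\varepsilon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ex}{\mathbb{E}}

\title{How Well Can Delegations Be Organized in Polynomial Time?\\
\large Tight Bounds for Accuracies Bounded Away from Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a voter may pass her vote, together with the votes she has received, to a neighbor in a social network. When one of two alternatives is correct and the $n$ voters err independently, the Optimal Delegation Problem (ODP) asks for the delegations under which the correct alternative is most likely to win. Becker, D'Angelo, Delfaraz and Gilbert showed that, unless $P=NP$, no polynomial-time algorithm achieves a ratio of $(\ln n)^{-C}$, even if all accuracies are at least a constant $r\in(0,1/2)$.

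We give tight bounds for every fixed rational $r\in(0,1/2)$, assuming $P\ne NP$. The best possible ratio is $(4r(1-r))^{\Theta(n)}$, with absolute constants in the exponent. We also determine what can be achieved as a function of the optimum, including the leading constant in the exponent. Suppose that the optimum is at least $e^{-L}$, where $L=L(n)$ is efficiently computable and $1/\ln n\ll L\ll n$. Then a greedy algorithm finds delegations that succeed with probability at least $\exp(-(\frac12+o(1))L\ln(n/L))$, and no polynomial-time algorithm achieves a constant smaller than $\frac12$. Moreover, for every constant $\delta\in(0,1/2)$ it is NP-hard to tell whether the optimum is at least $1-\delta$ or at most $\delta$.
\end{abstract}

\section{Introduction}

\emph{Liquid Democracy} (LD) lets each voter either cast a ballot or hand her vote to a neighbor in a social network. Votes that are received can be handed on, and they come to rest with the voters who cast ballots, called \emph{gurus}. One argument for LD is that it can move votes toward well-informed people. This argument can be tested in elections with a \emph{ground truth}, where one of two alternatives is correct and each voter identifies it with a certain probability, her \emph{accuracy}.

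Kahng, Mackenzie and Procaccia~\cite{KMP} and Caragiannis and Micha~\cite{CM} showed that delegations based on local information can do badly in such elections. Caragiannis and Micha also asked what a coordinator who knows the whole network and all accuracies can do. They called this the \emph{Optimal Delegation Problem} (ODP) and proved it NP-hard to approximate within an additive term of $1/16$.

Becker, D'Angelo, Delfaraz and Gilbert~\cite{BDDG} studied multiplicative guarantees for ODP$_r$, the case in which no accuracy is below $r$. For $r\ge1/2$, direct voting is a $1/2$-approximation. Their main theorem concerns $r\in(0,1/2)$, where voters may be misinformed. It states that, unless $P=NP$, no polynomial-time algorithm achieves a ratio of $(\ln n)^{-C}$ for any constant $C$, where $n$ is the number of voters. The guarantee of direct voting in this range is exponentially small, so a wide gap remains. One may also hope for better algorithms on instances with a large optimum, which are the ones where organizing the delegations is worthwhile.

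\paragraph{Our Contribution.}
We settle both matters for every fixed rational $r\in(0,1/2)$. All impossibility statements assume $P\neq NP$.

First, we replace $(\ln n)^{-C}$ by $(4r(1-r))^{cn}$, where $c>0$ is an absolute constant (Theorem~\ref{thm:ratio}). This holds even if all voters have the same accuracy. Direct voting matches the bound up to the value of $c$, so the exponent has the right order in both $n$ and $r$.

Second, we find the threshold of tractability in terms of the optimum $\OPT$. Let $L=L(n)$ be efficiently computable, with $L\ln n\to\infty$ and $L=o(n)$. On instances with $\OPT\ge e^{-L}$, the best success probability that can be guaranteed in polynomial time is
\begin{equation}\label{eq:threshold}
\exp\Big(-\big(\tfrac12\pm o(1)\big)\,L\ln\frac nL\Big).
\end{equation}
More precisely, one deterministic algorithm attains the constant $\frac12+o(1)$ without knowing $L$ or $r$ (Theorem~\ref{thm:alg}), and every constant below $\frac12$ is NP-hard to attain (Theorem~\ref{thm:hard}). For example, if some delegations elect the ground truth with probability $0.99$, we find delegations that do so with probability at least $n^{-\frac12\ln(1/0.99)-o(1)}$, and this exponent is optimal. In particular, the additive term $1/16$ can be replaced by any constant below $1$ (Corollary~\ref{cor:additive}).

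\section{Related Work}

The closest work is that of Becker et al.~\cite{BDDG}, and our reductions use the network they designed. From a set cover instance with $N$ elements and $M$ sets, they create more than $N^2M$ voters and give accuracy $1/2$ to those who represent sets. On these instances a solution of value $2^{-O(n^{1/3})}$ is easy to find. We use far fewer voters, tune the accuracy of the set voters, and analyze elections that can still be won after several elements are lost. Becker et al.\ also gave a $1/2$-approximation for strongly connected networks and several heuristics. One of their routines is a step of our algorithm.

Other authors have studied variants of the problem. Zhang and Grossi~\cite{ZG} computed optimal delegations on complete networks when votes can be split. Armstrong, Alouf-Heffetz and Talmon~\cite{AAT} proved NP-hardness in a model where votes lose weight as they travel. G\"olz et al.~\cite{GKMP} minimized the largest weight of a guru. Conditions under which decentralized delegation helps were given by Berinsky et al.~\cite{Ber} and, for correlated voters, by Gilbert et al.~\cite{GSSSY}. We know of no earlier improvement of the hardness bounds of~\cite{BDDG,CM} for ODP.

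Our lower bounds rest on the hardness of set cover, developed by Lund and Yannakakis~\cite{LY}, Feige~\cite{Feige}, Moshkovitz~\cite{Mosh} and Dinur and Steurer~\cite{DS}, and by Trevisan~\cite{Tre} for sets of bounded size. We need to control several parameters at once, so we derive a suitable version in the appendix. That derivation follows Feige's construction, and we claim no new idea for it.

Our algorithm is analyzed like Wolsey's greedy algorithm for submodular cover~\cite{Wol}. Pricing a rare event by relative entropy and bounding its probability by a change of measure are standard in large deviation theory; see Csisz\'ar~\cite{Csi}. The separate treatment of heavy and light gurus in Lemma~\ref{lem:anti} is inspired by Montgomery-Smith's bounds for Rademacher sums~\cite{MS}.

\section{Preliminaries}

We follow the model and notation of~\cite{BDDG}. The voters are the nodes of a directed graph $G=(V,E)$, and $n=|V|$ is odd. There are two alternatives, the ground truth $T$ and the incorrect alternative $F$. Voter $v$ has a rational accuracy $p_v$. We let $X_v\in\{0,1\}$ indicate whether she would vote for $T$. The $X_v$ are independent, with $\Pr[X_v=1]=p_v$.

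A \emph{delegation function} $d$ maps each voter to herself or to an out-neighbor, and has no cycles other than its fixed points. The fixed points form the set $Gu(d)$ of gurus. Iterating $d$ leads each voter to her guru, and the weight $w(g)\ge1$ of a guru $g$ is the number of voters led to $g$. The ground truth is elected with probability
\[
P_{d,p}=\Pr\Big[\sum_{g\in Gu(d)}w(g)X_g>n/2\Big].
\]
This number can be computed exactly in polynomial time by dynamic programming~\cite[Proposition~1]{BDDG}.

\begin{center}
\fbox{\parbox{12cm}{\textbf{ODP$_r$}\\
\emph{Input}: A directed graph $G=(V,E)$ and accuracies $p\in[r,1]^V$.\\
\emph{Feasible Solution}: A delegation function $d$.\\
\emph{Measure}: $P_{d,p}$, whose maximum is denoted by $\OPT$.}}
\end{center}

An algorithm has ratio $\alpha$ if it always returns $d$ with $P_{d,p}\ge\alpha\cdot\OPT$. Throughout, $r\in(0,1/2)$ is a fixed rational number\footnote{Hardness for one value of $r$ carries over to all smaller real values, and for those values also to the version of the problem that requires $p_v>r$.} and
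\[
\beta=1/2-r .
\]
We write $[m]=\{1,\dots,m\}$, and $\Bin(m,y)$ for a binomial random variable. By Hoeffding's inequality~\cite{Hoe}, if $m\le n$ and $\tau>0$, then each of the events $\Bin(m,y)\ge my+\tau$ and $\Bin(m,y)\le my-\tau$ has probability at most $e^{-2\tau^2/n}$.

Lastly, $\KL$ denotes relative entropy. For numbers, $\KL(y\|z)=y\ln\frac yz+(1-y)\ln\frac{1-y}{1-z}$, where a term with coefficient zero is zero. For accuracy vectors, $\KL(q\|p)=\sum_v\KL(q_v\|p_v)$. As a function of $y\in[z,1]$, $\KL(y\|z)$ is increasing and lies between $2(y-z)^2$ and $\ln(1/z)$.

\section{Hardness of ODP}\label{sec:hard}

This section proves two theorems. The first is the negative half of~\eqref{eq:threshold}.

\begin{theorem}\label{thm:hard}
For every $\epsilon\in(0,1/2)$ there is $\gamma>0$ such that the following holds for every rational $r\in(0,1/2)$. Let $L=L(n)$ be rational, computable in time polynomial in $n$, and such that $1/\ln(\beta^2n)\le L\le\gamma\beta^2n$ for all large $n$. Then it is NP-hard to distinguish between instances of ODP$_r$ with
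\[
\OPT\ge e^{-L}\qquad\text{and with}\qquad
\OPT\le\exp\Big(-\big(\tfrac12-\epsilon\big)L\ln\frac{\beta^2n}{L}\Big).
\]
\end{theorem}

Since $P_{d,p}$ can be computed, it follows that no polynomial-time algorithm exceeds the second value on all instances of the first kind, unless $P=NP$. Taking $L$ to be a small constant gives the following.

\begin{corollary}\label{cor:additive}
For every rational $r\in(0,1/2)$ and every $\delta\in(0,1/2)$, it is NP-hard to distinguish $\OPT\ge1-\delta$ from $\OPT\le\delta$ in ODP$_r$. Hence, for every constant $\rho<1$, it is NP-hard to find $d$ with $P_{d,p}\ge\OPT-\rho$.
\end{corollary}

Taking $L$ proportional to $\beta^2n$ instead rules out the ratio $e^{-c\beta^2n}$ for some $c>0$. The second theorem improves this for small $r$ and uses only one accuracy value.

\begin{theorem}\label{thm:ratio}
There is an absolute constant $c>0$ such that, for every rational $r\in(0,1/2)$, no polynomial-time algorithm for ODP$_r$ has ratio $(4r(1-r))^{cn}$, unless $P=NP$. This holds even if every voter has accuracy exactly $r$. Conversely, direct voting has ratio $\frac{\sqrt r}{n+1}(4r(1-r))^{n/2}$ on ODP$_r$.
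\end{theorem}

We reduce from set cover. A \emph{set system} consists of a universe $U$ of $N\ge1$ elements and a list $\mathcal S$ of $M$ subsets whose union is $U$. We write $\kappa$ for the least number of these sets that cover $U$. The next lemma is proved in Appendix~\ref{app}. It gives a gap of almost $\ln B$ with only $B$ elements and $B$ sets per member of the intended cover, for any large $B$.

\begin{lemma}\label{lem:sc}
For every $\eta\in(0,1)$ there are constants $b,B_0$ and an algorithm with the following property. Given a 3-CNF formula $\varphi$ and an integer $B\ge B_0$, it runs in time polynomial in $|\varphi|$ and $B$, and outputs a set system and a positive integer $k\le|\varphi|^bB^\eta$ such that:
\begin{itemize}
\item[(a)] $N,M\le Bk$;
\item[(b)] if $\varphi$ is satisfiable, then $\kappa\le k$;
\item[(c)] if $\varphi$ is unsatisfiable, then $\kappa\ge(1-\eta)k\ln B$.
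\end{itemize}
\end{lemma}

Properties (a)--(c) are preserved if we take disjoint copies of the set system and multiply $k$ by the number of copies.

\paragraph{The reduction.}
We are given a set system, an odd integer $n$, and rational numbers $a\in[r,1]$ and $\tau$ with
\begin{equation}\label{eq:tau}
\max\{N,M\}\le\tau\le n/6 .
\end{equation}
Put
\[
W=\Big\lceil\frac{\beta n+rM+\tau}{(1-r)N}\Big\rceil,\qquad K=n-NW-M .
\]
As in~\cite{BDDG}, the network has three parts.
\begin{itemize}
\item There are $K$ \emph{isolated voters} of accuracy $r$.
\item Each set in $\mathcal S$ has a \emph{set voter} of accuracy $a$, with no outgoing arc.
\item Each element $u\in U$ has one \emph{hub} and $W-1$ \emph{leaves}, all of accuracy $r$. Each leaf has an arc to the hub. The hub has an arc to the voter of every set that contains $u$.
\end{itemize}
We have $K\ge0$, because $(1-r)(NW+M)\le\beta n+\tau+N+M\le\beta n+n/2=(1-r)n$. Since $NW+rK=(1-r)NW+rn-rM$, the choice of $W$ also gives
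\begin{equation}\label{eq:balance}
n/2+\tau\le NW+rK\le n/2+2\tau\qquad\text{and}\qquad(1-r)W\ge\beta n/N .
\end{equation}

\paragraph{Idea of the reduction.}
Under direct voting, $T$ is short by about $\beta n$ votes. A fluctuation of the isolated voters that has probability $e^{-L}$ supplies only $O(\sqrt{nL})$ of them. The rest must come from the elements, and this requires almost all gurus of a cover to be correct. The ratio between the two amounts is $\sqrt{\beta^2n/L}$. We can afford a value of $B$ close to this ratio, and the square root accounts for the constant $\frac12$.

\begin{lemma}\label{lem:red}
Let $j=4\tau N/(\beta n)$ and $\xi=\min\{e^{-2\tau^2/n},\,2^nr^\tau\}$. The instance above satisfies
\[
a^\kappa\big(1-e^{-2\tau^2/n}\big)\ \le\ \OPT\ \le\ \Pr[\Bin(\kappa,1-a)\le j]+\xi .
\]
\end{lemma}

\begin{proof}
For the lower bound, let every leaf delegate to its hub, and every hub to a set voter of a fixed minimum cover. By~\eqref{eq:balance}, $T$ wins if these $\kappa$ set voters and more than $rK-\tau$ isolated voters are correct. The bound follows from independence and Hoeffding's inequality.

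For the upper bound, fix any $d$. For $u\in U$, let $w_u-1$ be the number of leaves of $u$ that delegate, and let $g_u$ be the guru of the hub of $u$. Call $u$ \emph{lost} if $g_u$ votes for $F$, and let $Z$ be the number of lost elements. Let $J$ consist of the isolated voters and the leaves that vote directly. Then $|J|=K+\sum_u(W-w_u)$, and all members of $J$ have weight $1$ and accuracy $r$.

The probability that at least $r|J|+\tau$ members of $J$ are correct is at most $\xi$. The first term of the minimum comes from Hoeffding's inequality, and the second from a union bound over the subsets of $J$ of size $\lceil\tau\rceil$. Outside this event, the number of votes for $T$ is at most
\[
rK+\tau+M+\sum_{u\in U}\big(r(W-w_u)+w_uX_{g_u}\big).
\]
Each summand is at most $W$, and at most $rW$ if $u$ is lost. By~\eqref{eq:tau} and~\eqref{eq:balance}, the total is at most $n/2+4\tau-Z\beta n/N$. So $T$ can win only if $Z\le j$.

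Each $g_u$ is either the hub of $u$ or the voter of a set containing $u$. Replacing each such hub by a set containing its element yields a cover. Hence there are at least $\kappa$ distinct voters among the $g_u$. Each is wrong independently with probability at least $1-a$, and $Z$ is at least the number of them who are wrong. Therefore $\Pr[Z\le j]\le\Pr[\Bin(\kappa,1-a)\le j]$.
\end{proof}

The two theorems now follow from two choices of parameters.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a rational $\eta\in(0,\epsilon/9]$, and let $b,B_0$ be given by Lemma~\ref{lem:sc}. Given $\varphi$, choose an odd $n$, polynomial in $|\varphi|$, so large that $\beta^2n\ge e$, that $(\beta^2n)^\eta\ge|\varphi|^b$, and that the assumed bounds on $L=L(n)$ hold. Put
\[
x=\beta^2n/L\ \ge\ 1/\gamma .
\]
Several estimates below hold once $x$ exceeds a constant that depends only on $\epsilon$. We choose $\gamma$ so that all of them hold and so that $(\frac12-\epsilon)\ln x>1$. Note that
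\begin{equation}\label{eq:Lx}
L\ln x\ge1 .
\end{equation}
This is clear if $L\ge1$. If $L<1$, then $\ln x>\ln(\beta^2n)\ge1/L$.

\emph{Parameters.} Apply Lemma~\ref{lem:sc} with $B=\lfloor x^{1/2-4\eta}\rfloor\ge B_0$, and call the resulting integer $k_0$. Since $L^\eta\le\max\{1,L\}\le L\ln x$, we have
\[
k_0\le(Lx)^\eta x^{\eta/2}\le Lx^{3\eta/2}\ln x .
\]
Take $\lceil L/(\eta k_0)\rceil$ disjoint copies. The resulting system satisfies (b) and (c), with
\[
L/\eta\le k\le L/\eta+k_0\le Lx^{2\eta},\qquad N,M\le Bk\le Lx^{1/2-2\eta}.
\]
We run the reduction with
\[
\tau=\big\lceil\sqrt{nL}\,x^\eta\big\rceil,\qquad a=1-y,\qquad\text{where }y=(1-2\eta)L/k\le\eta .
\]
From $\sqrt{nL}=L\sqrt x/\beta=\beta n/\sqrt x$ we obtain
\[
1\le\max\{N,M\}\le\sqrt{nL}\,x^\eta\le\tau\le2\beta nx^{\eta-1/2}\le n/6 .
\]
So~\eqref{eq:tau} holds, and the construction takes polynomial time. Moreover,
\[
j\le8Lx^{-\eta}\le L\qquad\text{and}\qquad\tau^2/n\ge Lx^{2\eta}.
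\]

\emph{Satisfiable formulas.} Here $a^\kappa\ge(1-y)^k\ge e^{-ky/(1-\eta)}\ge e^{-(1-\eta)L}$. For all $z>0$ we have $1-e^{-z}\ge z/(1+z)\ge e^{-1/z}$. We use this with $z=2Lx^{2\eta}$, for which~\eqref{eq:Lx} gives $1/z\le L(\ln x)^2x^{-2\eta}\le\eta L$. Lemma~\ref{lem:red} yields $\OPT\ge e^{-L}$.

\emph{Unsatisfiable formulas.} Here $\kappa\ge(1-\eta)k\ln B$ and $\ln B\ge(\frac12-5\eta)\ln x$, so
\[
(1-\eta)y\kappa\ge(1-4\eta)L\ln B\ge(\tfrac12-7\eta)L\ln x .
\]
Markov's inequality, applied to $\eta^{\Bin(\kappa,y)}$, gives
\[
\Pr[\Bin(\kappa,y)\le L]\le\eta^{-L}\big(1-(1-\eta)y\big)^\kappa\le\eta^{-L}x^{-(1/2-7\eta)L}\le x^{-(1/2-8\eta)L}.
\]
Next, $Lx^{2\eta}\ge L\ln x$, and $Lx^{2\eta}\ge x^{2\eta}/\ln x\ge\ln(1/\eta)$ by~\eqref{eq:Lx}. Hence $\xi\le e^{-2Lx^{2\eta}}\le\eta x^{-L}$. Finally, $1+\eta\le e^\eta\le x^{\eta L}$ by~\eqref{eq:Lx}. Lemma~\ref{lem:red} yields
\[
\OPT\le(1+\eta)x^{-(1/2-8\eta)L}\le x^{-(1/2-9\eta)L}\le x^{-(1/2-\epsilon)L}.\qedhere
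\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Direct voting succeeds with probability at least
\[
\Pr\big[\Bin(n,r)=\tfrac{n+1}2\big]\ge\frac{2^n}{n+1}\,r^{\frac{n+1}2}(1-r)^{\frac{n-1}2}\ge\frac{\sqrt r}{n+1}\big(4r(1-r)\big)^{n/2},
\]
which proves the last claim.

For the hardness, put $\Lambda=-\ln(4r(1-r))$. We use three estimates:
\begin{equation}\label{eq:Lambda}
\Lambda\le\ln\frac1r,\qquad\Lambda\le\frac{2\beta^2}{r},\qquad\Lambda\le4\beta\ln\frac1r .
\end{equation}
The first holds because $4(1-r)\ge1$. The second holds because $\Lambda\le\frac1{4r(1-r)}-1=\frac{\beta^2}{r(1-r)}$. The third follows from the first if $r\le1/4$. If $r>1/4$, it follows from the second, which gives $\Lambda\le2\beta$.

Apply Lemma~\ref{lem:sc} with $\eta=1/2$ and a fixed integer $B\ge\max\{B_0,e^{16}\}$, so that unsatisfiable formulas give $\kappa\ge8k$. By taking copies, we may assume that $k$ exceeds any given constant. Define the absolute constants
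\[
\theta=1/(4B),\qquad r_0=2^{-8/\theta},\qquad c_1=\theta^2r_0 .
\]
Let $A=\lceil2\ln(1/r)/(c_1\Lambda)\rceil$, an integer that depends only on $r$, and let $n$ be the odd member of $\{Ak,Ak+1\}$. The number being rounded is at least $2$, so
\begin{equation}\label{eq:nk}
2k\ln(1/r)\le c_1\Lambda n\le4k\ln(1/r).
\end{equation}
We run the reduction with $a=r$ and $\tau=\theta\beta n\le n/6$. By~\eqref{eq:Lambda} and~\eqref{eq:nk}, $k\le2c_1\beta n$. Thus $N,M\le Bk\le\tau$, and~\eqref{eq:tau} holds. Also $j=4\theta N\le k$.

We claim that $\xi\le e^{-c_1\Lambda n}$. If $r>r_0$, then $2\tau^2/n=2\theta^2\beta^2n\ge c_1\Lambda n$ by~\eqref{eq:Lambda}. If $r\le r_0$, then $\tau\ge\theta n/4$ and $2^n\le r^{-\theta n/8}$, so $2^nr^\tau\le r^{\theta n/8}\le e^{-c_1\Lambda n}$. This proves the claim, and~\eqref{eq:nk} gives $\xi\le r^{2k}$.

If $\varphi$ is satisfiable and $k$ is large, Lemma~\ref{lem:red} gives $\OPT\ge r^k/2$. If $\varphi$ is unsatisfiable, it gives
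\[
\OPT\le\Pr[\Bin(8k,1-r)\le k]+r^{2k}\le\binom{8k}{k}r^{7k}+r^{2k}\le2r^{2k},
\]
since $\binom{8k}k\le(8e)^k\le2^{5k}\le r^{-5k}$. Let $c=c_1/8$. By~\eqref{eq:nk}, $(4r(1-r))^{cn}=e^{-c\Lambda n}\ge r^{k/2}$. An algorithm with this ratio returns a solution of value at least $r^{3k/2}/2>2r^{2k}$ when $\varphi$ is satisfiable. It therefore decides satisfiability.
\end{proof}

\section{A Matching Greedy Algorithm}\label{sec:alg}

We now show that the constant $\frac12$ in Theorem~\ref{thm:hard} is attained on every network.

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm that, on any instance of ODP$_r$ with $r\in(0,1/2)$, returns a delegation function $d$ with the following property. For all $\epsilon\in(0,1]$ and all $L\in(0,\beta^2n]$ such that $\OPT\ge e^{-L}$,
\[
\ln\frac1{P_{d,p}}\ \le\ \big(\tfrac12+\epsilon\big)L\ln\frac{\beta^2n}{L}+\frac{21(L+1)}{\epsilon r^2}.
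\]
The algorithm is not given $r$, $\epsilon$ or $L$.
\end{theorem}

If $r$ is fixed, $L\ln n\to\infty$ and $L=o(n)$, then $L+1=o(L\ln(n/L))$ and $\ln(\beta^2n/L)\sim\ln(n/L)$. Letting $\epsilon$ tend to zero slowly, we obtain the positive half of~\eqref{eq:threshold}.

\paragraph{Idea of the algorithm.}
We pretend that the accuracies are some vector $q\ge p$, at a price of $\KL(q\|p)$. We look for a cheap $q$ under which the \emph{expected} number of correct votes can be brought close to $n/2$. This is a covering problem, and we solve it greedily. Each reduction of the deficit by a factor $e$ costs about $L$. The deficit starts below $\beta n$, and once it reaches $\sqrt{nL}$, chance closes it with probability $e^{-O_r(L+1)}$. The total price is thus about $L\ln(\beta n/\sqrt{nL})$.

\paragraph{The algorithm.}
Let $R(u)$ be the set of voters reachable from $u$ in $G$, including $u$. For $q\in[0,1]^V$ define
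\[
f(q)=\sum_{u\in V}\max_{v\in R(u)}q_v .
\]
Every delegation function satisfies $\sum_gw(g)q_g\le f(q)$. Equality is attained by the following function $d_q$, which is essentially the routine \texttt{greedy\_delegation} of~\cite{BDDG} applied to $q$.

Order the voters by $q_v$, breaking ties by index, and let $\mathrm{top}(u)$ be the largest voter in $R(u)$. If $\mathrm{top}(u)=u$, then $u$ votes. Otherwise she delegates to the next voter $u'$ on a shortest path to $\mathrm{top}(u)$. Since $\mathrm{top}(u)\in R(u')\subseteq R(u)$, we have $\mathrm{top}(u')=\mathrm{top}(u)$, and $u'$ is closer to this voter than $u$ is. So $d_q$ is acyclic and the guru of $u$ is $\mathrm{top}(u)$.

A \emph{move} is a pair $(v,y)$ with $y=p_v+i/(2n)\le1$ for a positive integer $i$. There are at most $2n^2$ moves. Applying $(v,y)$ to $q$ replaces $q_v$ by $\max\{q_v,y\}$, and the resulting increase of $f$ is the \emph{gain} of the move. Its \emph{cost} is a rational number between $\KL(y\|p_v)$ and $(1+1/n)\KL(y\|p_v)$. Such a number can be computed in polynomial time because $\KL(y\|p_v)\ge1/(2n^2)$. The algorithm has three steps.
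\begin{enumerate}
\item Set $q^0=p$.
\item While some move has positive gain at the current vector $q^i$, apply a move with the largest ratio of gain to cost. Call the result $q^{i+1}$.
\item Among the functions $d_{q^0},d_{q^1},\dots$, return one that maximizes $P_{d,p}$.
\end{enumerate}
No move is applied twice, so the running time is polynomial.

\paragraph{Analysis.}
We need three lemmas. The first shows that a large optimum implies the existence of a cheap vector.

\begin{lemma}\label{lem:relax}
If $\OPT\ge e^{-L}$, there is a vector $q^*$, obtained from $p$ by applying at most one move per voter, with $\KL(q^*\|p)\le L$ and $f(q^*)\ge n/2$.
\end{lemma}

\begin{proof}
Let $\mu_q$ denote the product distribution on $\{0,1\}^V$ with marginals $q$. Let $\nu$ be $\mu_p$ conditioned on the event that $T$ wins under an optimal delegation function, and let $\bar q$ be the vector of marginals of $\nu$. Then
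\[
L\ge\ln(1/\OPT)=\KL(\nu\|\mu_p)=\KL(\nu\|\mu_{\bar q})+\KL(\bar q\|p)\ge\KL(\bar q\|p).
\]
Under $\nu$, the alternative $T$ always receives at least $(n+1)/2$ votes. Taking expectations gives $f(\bar q)\ge(n+1)/2$.

If $\bar q_v\le p_v$, set $q^*_v=p_v$. Otherwise, round $\bar q_v$ down to the nearest number $p_v+i/(2n)$ with integer $i\ge0$. No term of the relative entropy increases. No coordinate drops by more than $1/(2n)$, so $f$ drops by at most $1/2$.
\end{proof}

The second lemma bounds the probability that chance closes a given deficit. It holds however unevenly the weight is spread over the gurus.

\begin{lemma}\label{lem:anti}
Let $q\in[r,1]^V$ and $\Delta\ge0$. If a delegation function $d$ satisfies $\sum_gw(g)q_g\ge n/2-\Delta$, then
\[
P_{d,q}\ge\tfrac14\exp\big(-8(1+\Delta^2/n)/r\big).
\]
\end{lemma}

\begin{proof}
All sums and products range over the gurus. Put $t=8(1+\Delta^2/n)$, $y_g=1-q_g$ and $m=\sum w(g)y_g\le n/2+\Delta$. For $\lambda\in[0,1]$ let
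\[
\theta_g=\min\{1,\lambda w(g)\},\qquad h(\lambda)=\sum y_g\theta_g^2 .
\]
If $h(1)\le t$, take $\lambda=1$. Otherwise use continuity to take $\lambda\in(0,1)$ with $h(\lambda)=t$. Let $q'$ be obtained from $q$ by setting $q'_g=q_g+y_g\theta_g$ for each guru.

We claim that $P_{d,q'}\ge1/2$. If $\lambda=1$, all gurus have $q'_g=1$ and the claim is clear. Otherwise let $Z$ be the number of votes for $F$ under $q'$. Its mean is $m-\Gamma$, where $\Gamma=\sum w(g)y_g\theta_g$. From $\lambda\le\theta_g\le\lambda w(g)$ we get
\[
\Gamma\ge\lambda m\qquad\text{and}\qquad\Gamma\ge t/\lambda .
\]
If $m>n/2$, multiplying these gives $\Gamma^2\ge tn/2\ge4\Delta^2$, and so $\Ex Z\le n/2-\Gamma/2$. If $m\le n/2$, the same bound on $\Ex Z$ is immediate. Gurus with $\theta_g=1$ contribute no variance, so
\[
\operatorname{Var}Z\le\sum_{g:\,\theta_g<1}w(g)^2y_g\le t/\lambda^2\le\Gamma^2/t .
\]
Chebyshev's inequality gives $\Pr[Z\ge n/2]\le4/t\le1/2$, which proves the claim.

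Let $Y$ be the likelihood ratio of the gurus' votes under $q'$ with respect to $q$. Then
\[
\Ex_q[Y^2]=\prod\big(1+y_g\theta_g^2/q_g\big)\le e^{h(\lambda)/r}\le e^{t/r}.
\]
By the Cauchy--Schwarz inequality, $1/4\le P_{d,q'}^2\le e^{t/r}P_{d,q}$.
\end{proof}

The third lemma takes us back to the true accuracies. For small $s$, the factor in front of the price is close to $1$, which preserves the constant $\frac12$.

\begin{lemma}\label{lem:transfer}
Let $p,q\in[r,1]^V$ with $q\ge p$, and let $s>0$. For every delegation function $d$,
\[
\ln\frac1{P_{d,p}}\le(1+s)r^{-s}\,\KL(q\|p)+\Big(1+\frac1s\Big)\ln\frac1{P_{d,q}} .
\]
\end{lemma}

\begin{proof}
For $y\in[0,1/r]$ we have
\begin{equation}\label{eq:pointwise}
y^{1+s}-1-(1+s)(y-1)\le s(1+s)r^{-s}\,(y\ln y-y+1).
\end{equation}
Indeed, the right side minus the left side vanishes at $y=1$ together with its derivative, and its second derivative is $s(1+s)(r^{-s}-y^s)/y\ge0$ on $(0,1/r]$.

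Let $Y_v$ be the likelihood ratio of $X_v$ under $q_v$ with respect to $p_v$. It takes values in $[0,1/r]$, and it satisfies $\Ex_pY_v=1$ and $\Ex_p[Y_v\ln Y_v]=\KL(q_v\|p_v)$. Taking expectations in~\eqref{eq:pointwise} gives $\Ex_p[Y_v^{1+s}]\le1+s(1+s)r^{-s}\KL(q_v\|p_v)$. By independence, $Y=\prod_vY_v$ satisfies
\[
\Ex_p[Y^{1+s}]\le\exp\big(s(1+s)r^{-s}\KL(q\|p)\big).
\]
H\"older's inequality now yields
\[
P_{d,q}=\Ex_p[Y\mathbf 1_{T\text{ wins}}]\le\exp\big(sr^{-s}\KL(q\|p)\big)\,P_{d,p}^{\,s/(1+s)} .
\]
Taking logarithms and multiplying by $(1+s)/s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\Delta_i=n/2-f(q^i)$, so that $\Delta_0\le\beta n$. Let $c_i$ be the cost of the $i$-th move applied. The moves that produce $q^*$ in Lemma~\ref{lem:relax} have total cost at most $L'=(1+1/n)L$.

We claim that their gains at $q^i$ sum to at least $f(q^*)-f(q^i)\ge\Delta_i$. Consider a voter $u$ whose term in $f$ is larger at $q^*$ than at $q^i$, and let $v\in R(u)$ maximize $q^*_v$. Then $q^*_v>q^i_v\ge p_v$. So $(v,q^*_v)$ is one of these moves, and it alone raises the term of $u$ by the whole difference. Summing over $u$ proves the claim.

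Consequently, while $\Delta_i>0$, some move has a ratio of gain to cost of at least $\Delta_i/L'$. The algorithm then continues, and
\[
\Delta_{i+1}\le\Delta_i(1-c_{i+1}/L')\le\Delta_i\,e^{-c_{i+1}/L'} .
\]
Let $i$ be the first index with $\Delta_i\le\sqrt{nL}$, let $q=q^i$, and put $H=\frac12L\ln(\beta^2n/L)$. Note that $0\le H\le n$. If $i\ge1$, then $\Delta_{i-1}>\sqrt{nL}$ implies
\[
c_1+\dots+c_{i-1}\le L'\ln\frac{\beta n}{\sqrt{nL}}=(1+1/n)H\le H+1,
\]
and $c_i\le2\ln(1/r)$. Every coordinate in which $q$ differs from $p$ was set by one of these $i$ moves. Hence, also when $i=0$,
\[
\KL(q\|p)\le H+1+2\ln(1/r)\le H+2/r .
\]
Lemma~\ref{lem:anti}, applied to $d_q$ with $\Delta=\sqrt{nL}$, gives
\[
\ln(1/P_{d_q,q})\le\ln4+8(L+1)/r\le9(L+1)/r .
\]

We apply Lemma~\ref{lem:transfer} with $s=\epsilon r$. The function $s\mapsto(1+s)r^{-s}$ is convex on $[0,1]$, with values $1$ and $2/r$ at the endpoints. Thus $(1+s)r^{-s}\le1+2\epsilon$, and
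\[
\ln\frac1{P_{d_q,p}}\le(1+2\epsilon)\Big(H+\frac2r\Big)+\frac2{\epsilon r}\cdot\frac{9(L+1)}r\le(1+2\epsilon)H+\frac{21(L+1)}{\epsilon r^2}.
\]
The function returned by the algorithm is at least as good as $d_q$.
\end{proof}

\section{Conclusion}

When accuracies are bounded below by a constant $r\in(0,1/2)$ and $P\ne NP$, no efficient algorithm for ODP improves on the worst-case ratio of direct voting by more than a constant factor in the exponent. On instances with a large optimum, much more is possible, and a greedy algorithm achieves the best exponent up to lower-order terms in the range covered by~\eqref{eq:threshold}. Even so, the existence of delegations that are correct with probability $0.99$ does not allow us to find delegations that are correct with constant probability.

Several questions remain. First, we have not determined the best constant $c$ in Theorem~\ref{thm:ratio}. Second, our analysis of the algorithm needs a positive lower bound on the accuracies. Without it, the misinformed voters may show almost no fluctuation, and the threshold may be different. Third, our reductions do not show whether the ratio $1/2$ of~\cite{BDDG} is optimal for $r\ge1/2$ or for strongly connected networks.

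\appendix

\section{Deferred Proofs from Section~\ref{sec:hard}}\label{app}

We prove Lemma~\ref{lem:sc}. A \emph{label cover} instance consists of a bipartite multigraph, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left endpoint to the label of its right endpoint. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies. We use the following theorem, which Dinur and Steurer obtain by applying their parallel repetition bound to the PCP of Moshkovitz and Raz~\cite{MR}.

\begin{theorem}[{\cite[Theorem 6.4 of the full version]{DS}}]\label{thm:lc}
Fix $\alpha>0$. For all sufficiently small $\delta>0$, which may depend on the input size, a 3-CNF formula $\varphi$ can be reduced to a label cover instance with $(|\varphi|/\delta)^{O(1)}$ edges and $|\Sigma|\le\exp(\delta^{-\alpha})$, in time polynomial in these two bounds. The value is $1$ if $\varphi$ is satisfiable and at most $\delta$ otherwise.
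\end{theorem}

We first bound the degrees, applying the expander technique of~\cite{MR} to both sides.

\begin{lemma}\label{lem:regular}
Given $\delta\in(0,1/2)$ and a label cover instance with $m_0$ edges, one can construct, in time polynomial in its size and $1/\delta$, an instance on the same alphabet with $tm_0$ left vertices, all left degrees $t$ and all right degrees $t^2$, where $t\le(|\Sigma|/\delta)^{O(1)}$. Value $1$ is preserved, and the value increases by at most $2\delta$.
\end{lemma}

\begin{proof}
Constant-degree expander multigraphs can be constructed in polynomial time on any number of vertices (see~\cite[Chapter~21]{AB}). Taking powers and using the expander mixing lemma, we obtain an integer $t\le(|\Sigma|/\delta)^{O(1)}$ with the following property. For every $h$ we can construct a nonnegative integer $h\times h$ matrix $Q$, with all row and column sums equal to $t$, such that
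\[
\sum_{i\in I,\,j\in J}Q_{ij}\le\frac{t|I||J|}h+\frac{\delta th}{|\Sigma|}\qquad\text{for all }I,J\subseteq[h].
\]

Discard isolated vertices. To \emph{split} a vertex $z$ with incident edges $e_1,\dots,e_h$, replace it by $z_1,\dots,z_h$. Replace each $e_i$ by $Q_{ij}$ copies ending at $z_j$, for every $j$, keeping the map and the other endpoint. Splitting preserves value $1$.

Now split all vertices on one side, and consider a labeling of the result. For a split vertex $z$, let $J_\sigma$ be the set of $j$ such that $z_j$ has label $\sigma$. Let $I_\sigma$ be the set of $i$ such that $e_i$ would be satisfied if $z$ had label $\sigma$. Among the $th$ new edges, the number satisfied is
\[
\sum_{\sigma\in\Sigma}\ \sum_{i\in I_\sigma,\,j\in J_\sigma}Q_{ij}\le t\max_\sigma|I_\sigma|+\delta th .
\]
Giving each $z$ a maximizing label shows that the value has increased by at most $\delta$. Splitting first the right side and then the left side gives the stated instance.
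\end{proof}

Next we construct Feige's partition systems, by a simple form of the splitting method of Naor, Schulman and Srinivasan~\cite{NSS}. A word $\omega\in[D]^m$ \emph{avoids} a partial map $\psi:[m]\to[D]$ if $\omega(\sigma)\ne\psi(\sigma)$ for all $\sigma$ in the domain of $\psi$.

\begin{lemma}\label{lem:avoid}
For integers $D\ge2$ and $m,s\ge1$, there is a set $\Omega\subseteq[D]^m$ of size at most $e^{s^2/(D-1)}(4sm^2D)^s$ such that every partial map with domain of size at most $s^2$ is avoided by a word of $\Omega$. It can be constructed in time polynomial in this bound.
\end{lemma}

\begin{proof}
Let $\rho=1-1/D$. There are at most $(2mD)^s$ partial maps with domain of size at most $s$. A uniformly random word avoids each of them with probability at least $\rho^s$. By the method of conditional expectations, we can repeatedly find a word that avoids at least a $\rho^s$ fraction of those not yet avoided. This yields a set $\Omega_0$ that contains an avoiding word for each of them, with
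\[
|\Omega_0|\le\rho^{-s}s\ln(2mD)+1\le2smD\rho^{-s}.
\]

Let $\Omega$ contain every word obtained by cutting $[m]$ into $s$ consecutive, possibly empty intervals and copying some word of $\Omega_0$ on each interval. Then $|\Omega|\le(2m)^s|\Omega_0|^s$. This is within the stated bound because $1/\rho\le e^{1/(D-1)}$. Any domain of size at most $s^2$ can be cut in this way into parts of size at most $s$, so $\Omega$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
Let $D=\lceil4/\eta\rceil$. Asymptotic notation refers to $B\to\infty$ with $\eta$ fixed, uniformly in $\varphi$. For large $B$ we can choose a perfect square $\ell=s^2$ with
\[
(D-3)\ln B\le\ell\le(D-2)\ln B .
\]
Apply Theorem~\ref{thm:lc} with $\alpha=1/12$ and $\delta=\ell^{-3}$, and then Lemma~\ref{lem:regular}. The resulting instance has value $1$ if $\varphi$ is satisfiable, and at most $3\ell^{-3}$ otherwise. Its alphabet is $[m]$ with $m\le\exp(\ell^{1/4})=B^{o(1)}$, and so $t=B^{o(1)}$. Let $k$ be the number of its left vertices. Then $k\le|\varphi|^bB^{o(1)}$ for a constant $b$, and there are $k/t$ right vertices. Lemma~\ref{lem:avoid} gives a set $\Omega$ with
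\[
|\Omega|\le\exp\big(\ell/(D-1)+O(\ell^{3/4})\big)\le B^{1-1/(D-1)+o(1)} .
\]

\emph{Construction.} A \emph{block} is a tuple $(z,e_1,\dots,e_D)$, where $z$ is a right vertex and the $e_i$ are edges at $z$, not necessarily distinct. We write $v_i$ for the left endpoint of $e_i$. The elements are the pairs of a block and a word $\omega\in\Omega$. For each left vertex $v$ and label $\sigma$ there is a set $S_{v,\sigma}$. It contains an element if, for some $i\in[D]$, we have $v_i=v$, the label $\pi_{e_i}(\sigma)$ is defined, and $\omega(\pi_{e_i}(\sigma))=i$.

Thus $M=km$ and $N\le kt^{2D}|\Omega|$. For large $B$ both are at most $Bk$, and $k\le|\varphi|^bB^\eta$. The running time is polynomial in $|\varphi|$ and $B$.

\emph{Satisfiable formulas.} Take a labeling $\chi$ that satisfies all edges. An element with block $(z,e_1,\dots,e_D)$ and word $\omega$ lies in $S_{v_i,\chi(v_i)}$ for $i=\omega(\chi(z))$. So the $k$ sets $S_{v,\chi(v)}$ form a cover.

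In particular, if some element lies in no set, then $\varphi$ is unsatisfiable. In that case we output $B$ disjoint singletons and $k=1$ instead, which meets all requirements.

\emph{Unsatisfiable formulas.} Suppose that some cover has at most $(1-1/D)\ell k/D$ sets. Let $C(v)$ be the set of labels $\sigma$ such that $S_{v,\sigma}$ is in this cover. In a uniformly random block, each $v_i$ is a uniformly random left vertex. Hence $\sum_i|C(v_i)|$ has mean at most $(1-1/D)\ell$. By Markov's inequality, this sum is at most $\ell$ for at least a $1/D$ fraction of the blocks.

In such a block, the sets $\pi_{e_i}(C(v_i))$, $i\in[D]$, cannot be pairwise disjoint. If they were, the partial map that equals $i$ on $\pi_{e_i}(C(v_i))$ would be well defined and have a domain of size at most $\ell$. A word of $\Omega$ avoiding it would give an uncovered element.

Now choose a uniformly random right vertex and two independent uniformly random edges $e,e'$ at it, with left endpoints $v,v'$. For $i\ne i'$, the pair $(e_i,e_{i'})$ of a random block has the same distribution as $(e,e')$. So with probability at least $D^{-3}$ we have both $|C(v)|,|C(v')|\le\ell$ and $\pi_e(C(v))\cap\pi_{e'}(C(v'))\ne\emptyset$.

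Label each left vertex $v$ by a uniformly random member of $C(v)$. For each right vertex, choose a uniformly random incident edge $e'$, with left endpoint $v'$, and a fresh uniformly random $\sigma\in C(v')$, and use the label $\pi_{e'}(\sigma)$. Where these rules are undefined, use any label. The expected fraction of satisfied edges is at least $D^{-3}\ell^{-2}$. For large $B$ this exceeds $3\ell^{-3}$, a contradiction. Therefore
\[
\kappa>(1-1/D)\,\ell k/D\ge(1-1/D)(1-3/D)\,k\ln B\ge(1-\eta)\,k\ln B .\qedhere
\]
\end{proof}

\end{document}
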